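# On Smoothness and Linear Convergence of Isotropic Evolution Strategies under a Linear Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

Atamna, Auger and Hansen showed that evolution strategies with an augmented Lagrangian can be invariant to increasing affine transformations of the objective. They deduced linear convergence on linearly constrained quadratic problems from a stability assumption. We determine what a non-affine transformation can cost. The problem is a sphere function composed with an unknown convex increasing function $c$, under one linear constraint. The algorithms sample isotropic Gaussian populations and may use all past function values in any way. For bounded runs with a stable ratio of distance to step-size, linear convergence can be guaranteed under a modulus of continuity for $c'$ if and only if that modulus is Lipschitz. If $c'$ is $\alpha$-Hölder with $\alpha<1$, the optimal rate for bounded runs with a slowly growing ratio is $t^{-3/(1-\alpha)}$, up to a factor $t^{o(1)}$. The matching algorithms are given the modulus and a ball containing the optimum. In the Lipschitz case, the matching algorithm is an augmented Lagrangian evolution strategy.

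**Keywords:** augmented Lagrangian, evolution strategies, invariance, lower bounds, modulus of continuity

## 1. Introduction

Without constraints, a comparison-based evolution strategy (ES) behaves identically on $f$ and on $c\circ f$ for every strictly increasing $c$. Ranking candidate solutions on an augmented Lagrangian (AL) destroys this property. Atamna, Auger and Hansen [2] showed that invariance survives for affine $c$. They also showed that, on linearly constrained convex quadratic problems, the normalized mean

$$Y_t=(X_t-x_{\rm opt})/\sigma_t$$

is a component of a homogeneous Markov chain. Here $X_t$ is the mean and $\sigma_t$ the step-size. If the chain is stable, the distance to the optimum and the step-size change at a common geometric rate.

One may hope that linear convergence persists for reasonable non-affine $c$, possibly with better rules for the AL parameters. We find the exact limit of this hope on the simplest problem. Let $n\ge2$, $z\in\mathbb R^{n-1}$ and $x_{\rm opt}=(0,z)$, and consider

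$$\min_x\ c(f_z(x))\quad\text{subject to}\quad g(x)=-[x]_1\le0,\qquad f_z(x)=[x]_1+\tfrac12\|x-x_{\rm opt}\|^2. \tag{1}$$

The function $f_z$ is a sphere function centered at $(-1,z)$, and $x_{\rm opt}$ solves (1). We take $c$ convex with $1/2\le c'\le2$. The objective is then strongly convex and continuously differentiable, and it has the level sets of the sphere.

Our lower bounds cover all rules for updating the mean and the step-size of an isotropic Gaussian population. They apply to bounded runs satisfying a condition on $Y_t$ derived from [2].

- Every modulus of continuity for $c'$ weaker than Lipschitz admits transformations that rule out linear convergence. Under a Lipschitz modulus, an AL-ES converges linearly (Theorem 1).
- Under an $\alpha$-Hölder modulus, the optimal polynomial exponent is $3/(1-\alpha)$ (Theorem 2).
- On the hard Hölder problems, the practical algorithm of [2] converges to a wrong point whenever its step-size has a geometric rate of decrease, almost surely and from almost every starting point (Corollary 1).

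Section 2 reviews earlier work. Sections 3 and 4 define the algorithms and the transformations, Section 5 states the results, and Section 6 discusses them. Proofs are in Appendix A.

### Notations

We write $x=([x]_1,x_\perp)\in\mathbb R\times\mathbb R^{n-1}$, $\ln^+=\max(0,\ln)$, and $\langle y\rangle=1+|y|$ for real $y$. The letter $C$ denotes constants that may change between occurrences. A run *converges linearly* if $\limsup_t\frac1t\ln\|X_t-x_{\rm opt}\|<0$.

## 2. Constraint Handling and Lower Bounds: Overview and Related Work

For an objective $F$ and one constraint, the AL analyzed in [2] is

$$h(x,\gamma,\omega)=F(x)+\gamma g(x)+\tfrac12\omega g(x)^2. \tag{2}$$

The adaptation of $\gamma$ and $\omega$ extends that of Arnold and Porter [1]. The Markov chain of [2] is constructed when the centered AL is positively homogeneous of degree two. Our hard problems lie outside this class, so they limit extensions of [2] without contradicting it.

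Dufossé and Hansen [6] report empirical failure cases of AL constraint handling. Chotard, Auger and Hansen [5] analyze a resampling ES on a linear problem. Sakamoto and Akimoto [11] restore invariance to increasing transformations using a repair operator and covariance adaptation. These works concern specific mechanisms.

Without constraints, linear convergence is proved on positively homogeneous functions [3], on smooth strongly convex functions [10], and locally near smooth nondegenerate minima [8]. In all three settings an increasing transformation is harmless. The lower bounds of Teytaud and Gelly [12] and Jägersküpper [9] limit the *rate* of linear convergence. Ours exclude linear convergence altogether, even with exact function values.

We use several familiar ideas: a random series prior combined with a change of measure, differencing of neighboring observations to remove an unknown function [13], least-squares multiplier estimates [7], and a potential that adds the squared step-size to a merit function [4].

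## 3. Algorithmic Framework

### 3.1. Isotropic Searches

**Definition 1.** Fix $\lambda\ge1$, $X_0$, $\sigma_0>0$, and a finite set $\mathcal W\subset\mathbb R^\lambda$ of vectors whose entries sum to one, containing the coordinate vectors. At iteration $t$, an *isotropic search* draws fresh independent standard normal vectors $U^1_{t+1},\dots,U^\lambda_{t+1}$. It receives the objective values at

$$X_t+\sigma_tV^w_{t+1},\qquad V^w_{t+1}=\sum_iw_iU^i_{t+1},\qquad w\in\mathcal W.$$

It then computes $X_{t+1}$ and $\sigma_{t+1}>0$ as Borel functions of all vectors drawn and all values received so far.

The search knows $g$, but not $c$ or $z$. It may use any AL update, penalty function, evolution path or surrogate model.

The $(\mu/\mu_{\rm w},\lambda)$-CSA$_{\rm off}$-AL of [2] also evaluates its means. This is covered by placing all permutations of its zero-padded weight vector in $\mathcal W$. To cover the evaluation of its initial mean, we take that mean to be a candidate of one preliminary iteration. Almost sure statements then hold for Lebesgue-almost every initial mean.

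### 3.2. Conditions on a Run

**A1** The evaluated points form a bounded set.

**A2** $\displaystyle\lim_{B\to\infty}\limsup_{t\to\infty}\frac1t\sum_{s\le t}\ln^+\frac{\|Y_s\|}{B}=0$.

**A3** $\ln^+\|Y_t\|=o\big(\ln t+\ln^+(1/\sigma_t)\big)$.

Condition A2 follows from the *hypotheses* of [2, Theorem 2], by the law of large numbers for a positive Harris-recurrent chain with $\ln\|Y\|$ integrable. Conditions A1 and A3 follow almost surely from the *conclusion* of that theorem when the convergence rate is positive. A bounded sequence $Y_t$ satisfies A2 and A3. No Markov property is assumed here.

Conditions A2 and A3 exclude step-sizes so far below the distance that finite differences simply reveal the gradient direction.

## 4. Transformations of the Objective Function

A *modulus* is a continuous, concave, nondecreasing function $\nu$ on $[0,\infty)$ that vanishes only at $0$. By concavity, either $\nu(s)\le Ls$ for some $L$, or $\nu(s)/s\to\infty$ as $s\to0$.

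**Definition 2.** The class $\mathcal C_\nu$ consists of the convex $C^1$ functions $c:\mathbb R\to\mathbb R$ with $c(0)=0$, $1/2\le c'\le2$ and $|c'(u)-c'(v)|\le\nu(|u-v|)$.

We now construct a random element of $\mathcal C_\nu$. Let $K(s)=\kappa(\nu'(s)+1)e^{-s}$, where $\nu'$ is the right derivative. The function $K$ is positive and nonincreasing. Since $\nu(s)\ge\nu(1)\min(s,1)$, we can fix $\kappa>0$ so that

$$4\int_0^sK\le\min(\nu(s),1)\qquad\text{for all }s>0. \tag{3}$$

Let $\psi_0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$, and let $\psi_1(u)=u\psi_0(u)$. For indices $\iota=(W,k,l)$ with $W\in2^{\mathbb Z}$, $k\in\mathbb Z$, $|k|\ge4$ and $l\in\{0,1\}$, put

$$\psi_\iota(u)=\kappa'\,\frac{W^2K(2|k|W)}{\ln^2|k|}\,\psi_l(u/W-k).$$

Let the $\xi_\iota$ be independent with density $p(\xi)\propto\exp(-1/(1-|\xi|))$ on $(-1,1)$, and define

$$c_\xi(u)=u+\int_0^u\!\!\int_0^vK(|s|)\,ds\,dv+\sum_\iota\xi_\iota\psi_\iota(u). \tag{4}$$

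**Proposition 1.** *For a sufficiently small constant $\kappa'>0$, every $c_\xi$ belongs to $\mathcal C_\nu$, and $c_\xi'$ is locally Lipschitz on $\mathbb R\setminus\{0\}$.*

Thus the gradient of the objective can fail to be locally Lipschitz only on the level set through $x_{\rm opt}$. We write $\Pi_\nu$ for the law of $c_\xi$. It does not depend on the algorithm.

## 5. Smoothness and Linear Convergence

### 5.1. The Threshold for Linear Convergence

For the positive result we use the following AL-ES. Let $\lambda\ge n+1$. Call a population *regular* if $\|U^i\|\le A$ for all $i$ and $\min_ie^\top U^i\le-1/A$ for all unit vectors $e$. Fix $A\ge1$ so that this has positive probability.

**Algorithm 1** (constants $\omega,Q>0$). Start from $X_0=0$ and $\sigma_0=1$. If the population is not regular, keep the state. Otherwise:

1. Let $G$ be the gradient of the least-squares affine fit to the $\lambda$ objective values. Set $\gamma_t=[G]_1$ and $\hat G=(\omega[X_t]_1,G_\perp)$.
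2. If $\|\hat G\|\ge Q\sigma_t$, move to the best candidate on $h(\cdot,\gamma_t,\omega)$ and double the step-size. If not, keep the mean and halve the step-size.

**Theorem 1.** *Let $n\ge2$ and let $\nu$ be a modulus.*

*(a) Suppose $\nu(s)/s\to\infty$ as $s\to0$. For every isotropic search, $\Pi_\nu$-almost every $c$ and Lebesgue-almost every $z$, the probability that the run on (1) satisfies A1 and A2 and converges linearly is zero.*

*(b) Suppose $\nu(s)\le Ls$. There are $\omega,Q$, depending only on $n,\lambda,A,L$, such that for all $c\in\mathcal C_\nu$ and $\|z\|\le1/2$, Algorithm 1 almost surely converges linearly, satisfies A1, and keeps $Y_t$ bounded.*

Even a modulus of order $s\ln\ln(1/s)$ is therefore too weak.

### 5.2. The Optimal Exponent below the Threshold

**Algorithm 2** ($\lambda=1$). Start from $X_0=0$ and $\sigma_0=1$. After each evaluation, let $Z$ be the set of $z'$ with $\|z'\|\le1/2$ such that $\tilde c\circ f_{z'}$ reproduces all observations for some $\tilde c\in\mathcal C_\nu$. If $\operatorname{diam}Z\le\sigma_t/2$, halve the step-size and move to $(0,\hat z)$, where $\hat z$ is the lexicographic minimum of $Z$. Otherwise keep the state.

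The class $\mathcal C_\nu$ is compact under locally uniform convergence. Hence $Z$ is compact and has a closed graph as a function of the observations, so this rule is Borel.

**Theorem 2.** *Let $n\ge2$ and $\nu(s)=s^\alpha$ with $0<\alpha<1$.*

*(a) For every isotropic search, $\Pi_\nu$-almost every $c$ and Lebesgue-almost every $z$, almost surely on the event that A1 and A3 hold,*

$$\liminf_{t\to\infty}\frac{\ln\sigma_t}{\ln t}\ge-\frac3{1-\alpha}\qquad\text{and}\qquad\limsup_{t\to\infty}\frac{\ln\|X_t-x_{\rm opt}\|}{\ln t}\ge-\frac3{1-\alpha}.$$

*(b) For all $c\in\mathcal C_\nu$ and $\|z\|\le1/2$, Algorithm 2 almost surely satisfies A1 and*

$$\|X_t-x_{\rm opt}\|\le\sigma_t\le t^{-3/(1-\alpha)+o(1)}.$$

**Corollary 1.** *Fix $n\ge2$, $\alpha\in(0,1)$, and the constants and initial values $\sigma_0,\gamma_0,\omega_0$ of the $(\mu/\mu_{\rm w},\lambda)$-CSA$_{\rm off}$-AL. There is a problem (1), with a strongly convex objective whose gradient is locally $\alpha$-Hölder, on which the following holds almost surely for almost every $X_0$. If $\frac1t\ln\sigma_t$ has a finite negative limit, then $X_t$ converges to a point other than $x_{\rm opt}$.*

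### 5.3. The Estimate behind the Lower Bounds

The exponent has an informal explanation. Suppose the distance and the step-size are both of order $\rho$. Moving $z$ by $\rho$ changes the sampled values by about $\rho^2$. On three values with gaps $d$ and $D$, the unknown curvature of $c$ can absorb a change of about $K(\rho)dD$. Among $N$ samples, the smallest product $dD$ is roughly $\rho^2/N^3$. Progress therefore needs $N^3\gtrsim K(\rho)$.

The next proposition makes this rigorous for adaptive searches that also use samples from earlier scales. Let $P_z$ be the joint law of $\xi$ and the run. Put $b_s=1+\|Y_s\|+\max_w\|V^w_{s+1}\|$. A *stopping rule* decides before each iteration, from the data available to the search, whether to stop.

**Proposition 2.** *Fix $R\ge1$ and $0<\varepsilon\le1/20$. Let $B,N,H\ge1$ and $0<\rho\le1/(BH)$. Let $\tau$ be a bounded stopping rule for an isotropic search, with $q_s:=\sigma_s/\rho\ge1$ for $s<\tau$. Let $E$ be the event that*

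1. *all points evaluated in iterations $s<\tau$ lie within distance $R$ of $x_{\rm opt}$;*
2. *$b_s\le Bq_s^\varepsilon$ for all $s<\tau$;*
3. *$\sum_{s<\tau}q_s^{-\varepsilon}\le N$;*
4. *$\|X_\tau-x_{\rm opt}\|\le B\rho$.*

*Then, with $C$ depending only on $n,\mathcal W,\nu,R,\varepsilon$,*

$$\int_{\|z\|\le R}P_z(E)\,dz\le\frac CH+CB^7H^5N^3I(\rho),\qquad I(\rho)=\int_{|y|\le2R^2/\rho}\frac{\langle y\rangle^{-2+15\varepsilon}}{K(3\rho|y|)^{1-3\varepsilon}}\,dy.$$

## 6. Discussion

On problem (1), and among runs satisfying A1 and A2, an AL already handles every modulus of continuity that any isotropic search can handle. Better multipliers, penalties or surrogate models cannot move the threshold.

Theorem 1 also limits invariance in the sense of [2, Definition 1]. Suppose an isotropic search is invariant to all $c\in\mathcal C_\nu$, for a non-Lipschitz $\nu$, through state transformations that fix $X$ and $\sigma$. A run on $c\circ f_z$ is then a run on $f_z$ from another initial state. Such a search therefore cannot almost surely converge linearly, with A1 and A2, on all the untransformed spheres from all initial states.

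The lower bounds do not cover covariance adaptation, or evaluations at points outside Definition 1, such as projections onto the constraint. The hard transformation is random rather than explicit. Algorithms 1 and 2 serve to prove sharpness, and we make no claim about their practical efficiency. We do not know whether an AL-ES can attain the exponent of Theorem 2.

## Appendix A. Proofs

### A.1. Proof of Proposition 1

On the support of $\psi_\iota$ we have $|k|W/2\le|u|\le3|k|W/2$. In particular $K(2|k|W)\le K(|u|)$ and $W\le|u|/2$. For fixed $u\neq0$ and $W$, at most four values of $k$ contribute, and $\ln|k|$ grows linearly as $W$ is repeatedly halved. For small $\kappa'$ it follows that

$$\sum_\iota|\psi_\iota^{(j)}(u)|\le|u|^{2-j}K(|u|),\qquad j=0,1,2,$$

with locally uniform convergence away from $0$.

Since $sK(s)\le\int_0^sK\to0$ as $s\to0$, the function $c_\xi$ is $C^1$ with $c_\xi(0)=0$ and $c_\xi'(0)=1$. Away from $0$, its derivative is locally Lipschitz, and $0\le c_\xi''(u)\le2K(|u|)$ almost everywhere. Convexity follows, and (3) gives the remaining bounds. ∎

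### A.2. Three Lemmas

Let $u_1,\dots,u_M$ be distinct nonzero reals. Let $d_i\le D_i$ be the distances from $u_i$ to the nearest and second nearest other point, each truncated at $|u_i|$. A missing neighbor is at infinite distance. For $\iota=(W,k,l)$, put $L_\iota=(1-|\xi_\iota|)^{-2}\ln^2|k|\ge1$.

**Blocks.** Call $\{i,j\}$ a *pair* if $|u_i-u_j|<\min(D_i,D_j)/40$. Pairs are disjoint, and in a pair $d_i=d_j=|u_i-u_j|$. All other indices are *singletons*. The distance from a real number to the third nearest of $u_1,\dots,u_M$ is 1-Lipschitz, so $|D_i-D_j|\le|u_i-u_j|$. Hence every singleton has $d_i\ge D_i/41$.

For a block with smallest index $i$, let $r=d_i$ if it is a singleton and $r=D_i$ if it is a pair. Choose the dyadic $W\in(r/10,r/5]$ and $k=\lfloor u_i/W+1/2\rfloor$, so that $|k|\ge5$. Assign the index $(W,k,0)$ to the block, and also $(W,k,1)$ if it is a pair. Each member $j$ of the block has $|u_j-u_i|<W/4$, and therefore

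$$D_j/410\le W\le|u_j|,\qquad 2|k|W\le3|u_j|. \tag{5}$$

Let $J(u)$ be the set of assigned indices. Let $L_j$ be the largest $L_\iota$ assigned to the block of $j$. For $u'\in\mathbb R^M$, define the matrix $\Psi(u')=(\psi_\iota(u_i'))_{i\le M,\,\iota\in J(u)}$ and

$$S=\sum_i\frac{|u_i'-u_i|\,L_i}{K(3|u_i|)\,d_iD_i}.$$

**Lemma 1.** *There is a constant $S_0>0$ with the following property. If $S\le S_0$, then $\Psi(u)$ and $\Psi(u')$ are invertible. The unique $\xi'$ that equals $\xi$ outside $J(u)$ and satisfies $c_{\xi'}(u_i')=c_\xi(u_i)$ for all $i$ has entries in $(-1,1)$, and*

$$\frac{\prod_{\iota\in J(u)}p(\xi_\iota)}{|\det\Psi(u)|}\le2\,\frac{\prod_{\iota\in J(u)}p(\xi'_\iota)}{|\det\Psi(u')|}.$$

*Proof.* Write $\Delta_i=|u_i'-u_i|$. By (3), $K(3|u_i|)D_i\le1$, so $\sum_i\Delta_i/d_i\le S$. Take $S_0\le1/40$, and consider a block with data $i,r,W,k$.

If $j$ belongs to the block, then $\Delta_j\le W/4$. Both $u_j$ and $u_j'$ then lie within $W$ of $kW$, where $\psi_0(\cdot/W-k)=1$.

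If $j$ does not belong to it, then $|u_j-u_i|\ge r$ and $\Delta_j\le|u_j-u_i|/40$. Both points are then farther than $r/2\ge5W/2$ from $u_i$, and so lie outside the supports of the functions assigned to the block.

Consequently the assigned indices are distinct and both matrices are block diagonal. Put $a=\kappa'W^2K(2|k|W)/\ln^2|k|$. A singleton contributes the factor $a$ to both absolute determinants. A pair contributes $a^2|u_i-u_j|/W$ and $a^2|u_i'-u_j'|/W$ respectively. The determinants are thus nonzero, and the logarithms of their absolute values differ by at most $CS$.

The coefficient shifts $\delta_0,\delta_1$ of a block, with $\delta_1=0$ for a singleton, solve

$$a\big(\delta_0+\delta_1(u_j'/W-k)\big)=c_\xi(u_j)-c_\xi(u_j')\in[-2\Delta_j,2\Delta_j]$$

for each member $j$. Solving these one or two equations and using (5) gives

$$|\delta_0|+|\delta_1|\le C\ln^2|k|\sum_{j\text{ in the block}}\frac{\Delta_j}{K(3|u_j|)d_jD_j}.$$

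Hence $\sum_\iota|\xi_\iota'-\xi_\iota|(1-|\xi_\iota|)^{-2}\le CS$. For small $S_0$, each shift is at most $(1-|\xi_\iota|)/2$, and so $\sum_\iota|\ln p(\xi'_\iota)-\ln p(\xi_\iota)|\le2CS$. Decreasing $S_0$ once more proves the claim. ∎

**Lemma 2.** *Let $x^1,\dots,x^M$ be the points evaluated before a bounded stopping rule $\tau$. Fix $z,z'$ and define $S$ from $u_i=f_z(x^i)$ and $u_i'=f_{z'}(x^i)$, with $S=\infty$ unless the $u_i$ are distinct and nonzero. For every Borel set $O$,*

$$P_z(X_\tau\in O,\ S\le S_0)\le2P_{z'}(X_\tau\in O).$$

*Proof.* Condition on all the normal vectors. Fix a set $J$ of $M$ indices, and condition also on the coefficients outside $J$. A list of answers $v\in\mathbb R^M$ determines the evaluated points, with $x^i$ depending only on $v_1,\dots,v_{i-1}$. It also determines $u(v)$, $u'(v)$, whether the search stops after exactly $M$ evaluations, and in that case $X_\tau$.

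Let $\mathcal V$ be the set of lists for which the search so stops, $X_\tau\in O$, $J(u(v))=J$, and the solution $\xi_J(v)$ of the equations $c_\xi(u_i(v))=v_i$ lies in $(-1,1)^J$ and gives $S\le S_0$.

Under $P_z$, the answer $v_i$ is an affine function of $\xi_J$ whose coefficients depend only on earlier answers. Choose orthonormal coordinates for $\xi_J$ successively, by applying Gram–Schmidt to these rows. Given the earlier answers, $v_i$ is affine in the $i$th coordinate, and the product of the slopes is $|\det\Psi(u(v))|$. By Fubini's theorem, the density of $v$ on $\mathcal V$ is the left side of the inequality in Lemma 1.

The same computation under $P_{z'}$, with the same $J$, gives the fraction on the right side. So the conditional probability of $\mathcal V$ under $P_z$ is at most twice that under $P_{z'}$.

Now remove the conditioning and sum over $J$. The events for different $J$ are disjoint under both laws, because $J(u(v))$ is a function of the observed data and the fixed $z$. ∎

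**Lemma 3.** *If $x\sim\mathcal N(\bar x,s^2I)$, then $f_z(x)$ has a density bounded by $C(1+\|\bar x-x_{\rm opt}\|/s)/s$.*

*Proof.* In dimension two, the squared norm of a normal vector with identity covariance and mean of length $a$ has density

$$\tfrac12e^{-(y+a^2)/2}I_0(a\sqrt y)\le Ce^{-(\sqrt y-a)^2/2}(1+a\sqrt y)^{-1/2}\le C/(1+a),$$

where $I_0$ is the modified Bessel function. Convolution extends the final bound to $n>2$. With $o=(-1,z)$, the density of $f_z(x)$ is therefore at most $C/(s(s+\|\bar x-o\|))$. Finally,

$$1=\|x_{\rm opt}-o\|\le(1+\|\bar x-x_{\rm opt}\|/s)(s+\|\bar x-o\|).\qquad∎$$

### A.3. Proof of Proposition 2

Fix $z$. For an evaluated point $x^i$, put $y_i=f_z(x^i)/\rho$, $\bar d_i=d_i/\rho$ and $\bar D_i=D_i/\rho$. Write $q(i)$ for the value of $q_s$ in its iteration. We have

$$f_{z'}(x)=f_z(x)-(z'-z)^\top(x_\perp-z)+\tfrac12\|z'-z\|^2. \tag{6}$$

On $E$, each point satisfies $\|x^i-x_{\rm opt}\|\le\min(R,B\rho\,q(i)^{1+\varepsilon})$. Therefore

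$$\langle y_i\rangle\le CBq(i)^{1+\varepsilon},\qquad|y_i|\le2R^2/\rho, \tag{7}$$

and, whenever $\|z'-z\|\le BH\rho$,

$$|u_i'-u_i|\le2B^2H^2\rho^2q(i)^{1+\varepsilon}. \tag{8}$$

Since $q(i)\ge1$, (7) implies

$$q(i)^{1-2\varepsilon}\ge\langle y_i\rangle^{1-3\varepsilon}/(CB). \tag{9}$$

**Step 1: gaps within one iteration.** Call iteration $s$ *admissible* if $s<\tau$, $\|Y_s\|\le Bq_s^\varepsilon$ and $\sum_{s'\le s}q_{s'}^{-\varepsilon}\le N$. This is determined before $U_{s+1}$ is drawn. The sum of $q_s^{-\varepsilon}$ over admissible iterations is always at most $N$, and on $E$ every $s<\tau$ is admissible.

Given $\xi$ and the past, Lemma 3 bounds the density of each $y_i$ in an admissible iteration by

$$CBq_s^{\varepsilon-1}. \tag{10}$$

This bound persists after conditioning on one other vector $V^{w'}_{s+1}$ of norm at most $Bq_s^\varepsilon$. Indeed, distinct elements of $\mathcal W$ are linearly independent. So $V^w$ is a fixed multiple of $V^{w'}$ plus an independent isotropic normal vector of fixed positive variance.

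A union bound now shows that on $E$, outside an event of probability $C/H$, the following holds. Each $y_i$ is at distance at least $q(i)^{1-2\varepsilon}/(BNH)$ from $0$ and from the other values of its iteration. By (9), these distances are at least $m(y_i)$, where

$$m(y)=\frac{\langle y\rangle^{1-3\varepsilon}}{C_1B^2NH}$$

and $C_1\ge2$ is a constant. Note that $m(y')\ge m(y)/2$ whenever $|y-y'|\le m(y)$.

**Step 2: the coefficients.** The variable $(1-|\xi_\iota|)^{-2}$ has moments of all orders. By Markov's inequality of order $3/\varepsilon$ and a union bound, outside an event of probability $C/H$,

$$L_\iota\le H\big(|k|\max(W/\rho,\rho/W)\big)^\varepsilon\qquad\text{for all }\iota.$$

Then (5) gives $L_i\le CH\langle y_i\rangle^{3\varepsilon}(\bar d_i\bar D_i)^{-\varepsilon}$.

Let $E'$ be $E$ without the two exceptional events, and put $\theta=1-3\varepsilon$ and $\eta=\theta(1+\varepsilon)\le1-2\varepsilon$. We use (8) and the subadditivity of $x\mapsto x^\theta$. On $E'$, for all $z'$ with $\|z'-z\|\le BH\rho$,

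$$S^\theta\le\bar S:=CB^2H^3\sum_iq(i)^{1-2\varepsilon}\frac{\langle y_i\rangle^{3\varepsilon}}{K(3\rho|y_i|)^\theta}(\bar d_i\bar D_i)^{-\eta}.$$

**Step 3: close triples.** Define

$$\varphi(y,y')=\Big(\frac{m(y)}{|y-y'|}\Big)^\eta\,\mathbf 1\{|y-y'|<m(y)/4\}.$$

Since $\eta<1$, we have $\int\varphi(y,y')\,dy'/m(y')\le C$.

By Step 1, the values within $m(y_i)/4$ of $y_i$, including $y_i$ itself, come from different iterations. Distinguishing zero, one, and at least two such neighbors gives, on $E'$,

$$(\bar d_i\bar D_i)^{-\eta}\le\frac{16}{m(y_i)^{2\eta}}\Big(1+\sum_j\varphi(y_i,y_j)+\sum_{j,k}\varphi(y_i,y_j)\varphi(y_i,y_k)\Big), \tag{11}$$

where the points in each term belong to different iterations.

Restrict all sums to points of admissible iterations that satisfy (7). This changes nothing on $E'$. Let $\mathcal F_t$ be generated by $\xi$ and the normal vectors of iterations before $t$. For any nonnegative Borel function $\phi$, (9) and (10) give the following bounds for sums over iterations $s\ge t$:

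$$\mathbb E\Big[\sum_iq(i)^{1-2\varepsilon}\phi(y_i)\,\Big|\,\mathcal F_t\Big]\le CBN\int\phi,\qquad\mathbb E\Big[\sum_j\phi(y_j)\,\Big|\,\mathcal F_t\Big]\le C\int\frac\phi m.$$

Indeed, the weighted density in the first sum is at most $CBq_s^{-\varepsilon}$, and the density in the second is at most $Cq_s^{-\varepsilon}/(Nm(y))$ on the range (7).

Insert (11) in $\bar S$, drop the indicator of $E'$, and split each sum according to the order of its iterations. Integrate out the latest point first, using the first bound for $i$ and the second for $j$ and $k$. By Fubini's theorem, each factor $\varphi$ contributes a constant. Thus

$$\mathbb E[\bar S\,\mathbf 1_{E'}]\le CB^3H^3N\int_{|y|\le2R^2/\rho}\frac{\langle y\rangle^{3\varepsilon}\,dy}{K(3\rho|y|)^\theta\,m(y)^{2\eta}}\le CB^7H^5N^3I(\rho),$$

where we used $2\eta(1-3\varepsilon)\ge2-12\varepsilon$. For $E''=E'\cap\{\bar S\le S_0^\theta\}$, Markov's inequality gives

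$$P_z(E)\le P_z(E'')+C/H+CB^7H^5N^3I(\rho).$$

**Step 4: averaging over the optimum.** If $\|z-z'\|\le BH\rho$, Lemma 2 yields

$$P_z(E'')\le2P_{z'}\big(\|X_\tau-(0,z)\|\le B\rho\big).$$

For fixed $z'$, the integral of the right side over $z$ is at most $C(B\rho)^{n-1}$. Cover $\{\|z\|\le R\}$ by $C(BH\rho)^{1-n}$ balls of radius $BH\rho$, and use their centers as $z'$. This gives $\int_{\|z\|\le R}P_z(E'')\,dz\le CH^{1-n}\le C/H$. ∎

### A.4. Proof of Theorem 1

**(a)** By Fubini's theorem, it suffices to show that the event in question is null for the measure $dz\,P_z$. Suppose it is not. Then, for some integers $R$ and $T$, the following hold on a set of positive measure:

- $\|z\|\le R$, and all evaluated points are within $R$ of $x_{\rm opt}$;
- A2 holds;
- $\|X_t-x_{\rm opt}\|\le e^{-t/T}$ for all large $t$.

Take $\varepsilon=1/20$. Let $\tau_k$ be the minimum of $Tk$ and the first $t$ with $\sigma_t\le e^{-k}$. Let $E_k(B)$ be the event of Proposition 2 for $\rho=e^{-k}$, $\tau=\tau_k$ and $N=B$. On the above set, we count the $k\le\bar k$ for which $E_k(B)$ fails.

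Condition 1 always holds. Condition 3 fails at most $CT\bar k/B$ times, because

$$\sum_{k\le\bar k}\sum_{s<\tau_k}(\sigma_se^k)^{-\varepsilon}\le\sum_{s<T\bar k}\ \sum_{k:\,\sigma_se^k>1}(\sigma_se^k)^{-\varepsilon}\le\frac{T\bar k}{1-e^{-\varepsilon}}.$$

An iteration $s$ violates condition 2 only for those $k$ with $1<\sigma_se^k<(b_s/B)^{1/\varepsilon}$. For large $k$, condition 4 holds whenever $\tau_k=Tk$. Its failure therefore requires $B/b_s<\sigma_se^k\le1$ for $s=\tau_k$. Apart from finitely many exceptions, conditions 2 and 4 thus fail at most

$$\frac2\varepsilon\sum_{s\le T\bar k}\ln^+(e\,b_s/B)$$

times.

Apply A2, and the strong law of large numbers for the normal vectors. The upper density of failures tends to zero as $B\to\infty$. Hence, for some deterministic $B$ and on a set of positive measure, $E_k(B)$ holds for a set of $k$ of lower density at least $1/2$.

On the other hand, $K(s)\to\infty$ as $s\to0$, and $K(3\rho|y|)\ge K(6R^2)$ in the integral defining $I(\rho)$. So $I(\rho)\to0$ by dominated convergence. Letting $k\to\infty$ and then $H\to\infty$ in Proposition 2 gives $\int_{\|z\|\le R}P_z(E_k(B))\,dz\to0$. Fatou's lemma, applied to the averages of the indicators of $E_k(B)$, gives a contradiction.

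**(b)** Let $F=c\circ f_z$ and, for $\omega\ge1$, define

$$\Phi(x)=F(0,x_\perp)+\tfrac12\omega[x]_1^2,\qquad\Theta_t=\Phi(X_t)+\sigma_t^2.$$

With $r=\|x-x_{\rm opt}\|$, we have $r^2/4\le\Phi(x)\le\omega r^2$ and $\|\nabla\Phi(x)\|\ge r/2$. Also $\Theta_0\le2$.

As long as $\Theta_t\le2$, the mean, the candidates of a regular population, and their projections onto $\{g=0\}$ lie within $3+2A$ of $x_{\rm opt}$. On that ball, $\nabla F$ has a Lipschitz constant $\Lambda\ge1$ depending only on $L$ and $A$. Set $\omega=8A^2\Lambda$. The constants $C$ below do not depend on $Q$.

Consider a regular iteration with $\Theta_t\le2$. At the candidates, $F$ differs from its tangent plane at $X_t$ by at most $C\sigma_t^2$. So does the least-squares fit, since fitting is an orthogonal projection. The candidates have width at least $2\sigma_t/A$ in every direction, so $\|G-\nabla F(X_t)\|\le C\sigma_t$. With $P=\nabla\Phi(X_t)$, this gives

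$$\max\big(\|\hat G-P\|,\ \|\nabla_xh(X_t,\gamma_t,\omega)-P\|\big)\le C\sigma_t+\Lambda|[X_t]_1|\le C\sigma_t+\frac{\|P\|}{8A^2}. \tag{12}$$

Take $Q$ sufficiently large. If the algorithm moves, (12) gives $\|P\|\ge Q\sigma_t/2$. Some candidate has $P^\top U^i\le-\|P\|/A$. By (12) and Taylor's formula, the selected vector $U$ therefore satisfies $P^\top U\le-3\|P\|/(4A)+C\sigma_t$. Hence

$$\Phi(X_{t+1})-\Phi(X_t)\le-\Big(\frac{3Q}{8A}-C\Big)\sigma_t^2\le-4\sigma_t^2.$$

If the algorithm does not move, (12) gives $\|P\|\le2Q\sigma_t$. In both cases $\Theta_{t+1}\le\Theta_t-\frac34\sigma_t^2$, so $\Theta_t\le2$ throughout the run.

The ratio $\chi_t=\|\nabla\Phi(X_t)\|/\sigma_t$ is at most $4Q$ after a halving, and at most $(\chi_{t-1}+\omega A)/2$ after a move. It is therefore bounded by a deterministic constant, and so are $\|Y_t\|$ and $\Theta_t/\sigma_t^2$. Every regular iteration thus shrinks $\Theta_t$ by a fixed factor.

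Regular iterations almost surely have positive frequency, which proves linear convergence. Condition A1 follows because $\sigma_t$ decays geometrically and $\max_i\|U^i_t\|=O(\sqrt{\ln t})$ almost surely. ∎

### A.5. Proof of Theorem 2

**(a)** Fix $R$ and $\beta>3/(1-\alpha)$. Choose $0<\varepsilon<\alpha/20$ and $\zeta>0$ such that

$$3+12\zeta<\beta(1-\alpha)(1-3\varepsilon).$$

Since $K(s)\ge s^{\alpha-1}/C$ on $(0,6R^2]$, we have $I(\rho)\le C\rho^{(1-\alpha)(1-3\varepsilon)}$.

For $T=2^k$, apply Proposition 2 with $\rho=T^{-\beta}$, $N=T$ and $B=H=T^\zeta$. Let $\tau$ be the minimum of $T$ and the first $t$ with $\sigma_t\le\rho$. The resulting bounds are summable in $k$. So, for almost every $z$ with $\|z\|\le R$, the event $E$ occurs $P_z$-almost surely for only finitely many $k$.

Consider a run that satisfies A3 and whose evaluated points stay within $R$ of $x_{\rm opt}$. Conditions 1 and 3 always hold. For every $\delta>0$, A3 provides a finite random $C_\delta$ with

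$$\|Y_t\|\le C_\delta\big((t+1)/\min(\sigma_t,1)\big)^\delta\qquad\text{for all }t.$$

Choose $\delta<1$ with $\delta(1+\beta)<\zeta$. Since $\max_w\|V_t^w\|=O(\sqrt{\ln t})$ almost surely, condition 2 holds for large $k$. Condition 4 must therefore fail for all large $k$.

If $\sigma_\tau\le\rho$, then $\|X_\tau-x_{\rm opt}\|\le C_\delta(T+1)^\delta\rho^{1-\delta}$, which is at most $B\rho$ for large $k$. Hence, for all large $k$, we have $\sigma_t>T^{-\beta}$ for every $t\le T$. Then $\tau=T$ and $\|X_T-x_{\rm opt}\|>T^{-\beta}$.

Let $\beta\downarrow3/(1-\alpha)$ and $R\to\infty$ along sequences, and apply Fubini's theorem.

**(b)** The set $Z$ decreases and always contains $z$. By induction, $\operatorname{diam}Z\le\sigma_t$ and $\|X_t-x_{\rm opt}\|\le\sigma_t$. We bound the expected length of the stage during which $\sigma_t=\rho\le1$.

Given the past, the samples $x$ of this stage are independent and identically distributed. Put $u=f_z(x)$, $y=(x_\perp-z)/\rho$ and $s=[x]_1/\rho$. Then

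$$u/\rho=s+\rho(s^2+\|y\|^2)/2.$$

For $u/\rho\in[1,2]$ and $\|y\|\le5/4$, this equation has a solution $s\in(0,2]$, at which the derivative in $s$ is at most $3$. So $(u/\rho,y)$ has a density bounded below on that region by a constant depending only on $n$.

Let $\delta=1/(16\sqrt n)$ and $\ell=\lceil2(\rho^{\alpha-1}/\delta)^{1/2}\rceil$. Divide $[\rho,2\rho]$ into $\ell$ equal cells. Across at least half of them, $c'$ increases by at most $2\rho^\alpha/\ell$. Call these cells *flat*.

For a signed coordinate vector $e\in\mathbb R^{n-1}$, a *witness for $e$* consists of three samples such that $u_1,u_2,u_3$ lie in the successive thirds of one flat cell and

$$\|y_1\|\le\delta,\qquad\|y_2-e\|\le\delta,\qquad\|y_3\|\le\delta.$$

We claim that the stage is over once every $e$ has a witness. Let $\rho/4<\|z'-z\|\le\rho$, and choose $e$ with $e^\top(z'-z)\ge4\delta\rho$. For its witness, define $a\in(0,1)$ by $c(u_2)=ac(u_1)+(1-a)c(u_3)$.

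On $[u_1,u_3]$, the function $c$ exceeds its tangent at $u_1$ by an amount between $0$ and $2\rho^{1+\alpha}/\ell^2$. Since $c'\ge1/2$,

$$u_2-au_1-(1-a)u_3\le4\rho^{1+\alpha}/\ell^2.$$

By (6), the values $u_i'$ of $f_{z'}$ at the same samples satisfy

$$u_2'-au_1'-(1-a)u_3'\le4\rho^{1+\alpha}/\ell^2-2\delta\rho^2<0.$$

Every strictly increasing convex $\tilde c$ then has $\tilde c(u_2')<a\tilde c(u_1')+(1-a)\tilde c(u_3')$, so it cannot reproduce the three observations. Thus $z'\notin Z$. It follows that $\operatorname{diam}Z\le\rho/2$, which proves the claim.

Fix $e$. Each of the three regions attached to a flat cell has probability at least $p_0/\ell$, where $p_0\in(0,1]$ depends only on $n$. All these regions are disjoint. In a Poisson number of samples with mean $\ell^{2/3}$, they are hit independently, each with probability at least $p_0\ell^{-1/3}/2$. Such a batch therefore contains a witness for $e$ with probability at least $1-\exp(-p_0^3/16)$.

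Repeat with independent batches, apply Wald's identity, and sum over $e$. The expected length of the stage is at most $C\ell^{2/3}\le C\rho^{-(1-\alpha)/3}$.

The time $T_k$ at which the step-size reaches $2^{-k}$ thus has expectation at most $C2^{k(1-\alpha)/3}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $T_k\le k^22^{k(1-\alpha)/3}$ for all large $k$. This gives the stated rate, and A1 follows from $\|U^1_t\|=O(\sqrt{\ln t})$. ∎

### A.6. Proof of Corollary 1

View the algorithm as an isotropic search, as in Section 3.1, and choose $c$ and $z$ for which Theorem 2(a) holds. The objective is strongly convex because $c(u)-u/2$ is convex and nondecreasing. Its gradient $c'(f_z)\nabla f_z$ is locally $\alpha$-Hölder.

Almost surely, all points evaluated in iteration $t$, including $X_{t+1}$, lie within $O(\sigma_t\sqrt{\ln t})$ of $X_t$. Suppose $\frac1t\ln\sigma_t$ has a finite negative limit. Then A1 holds, and $X_t$ converges to some $X_\infty$ with $\|X_t-X_\infty\|\le\sigma_te^{o(t)}$.

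If $X_\infty=x_{\rm opt}$, then A3 holds as well. Theorem 2(a) would then bound $\sigma_t$ below by a power of $t$, a contradiction. ∎
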